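# Tight Bounds for Concept-Based Search in Conjunctive Logics with a Submodular Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A search among concepts is usually stopped long before it is complete. We determine how well its output can represent the concepts it has not reached. Formulas are conjunctions of $m$ listed features, and distances derive from a monotone submodular measure, such as coverage, entropy or rank. The task is to find $k$ formulas such that every formula is close to one of them. With $Q\ge(2k^2m)^2$ evaluations of the measure, we prove that the best worst-case ratio to the optimal radius is
$$\Theta\big(\min\{\sqrt k,\ \log(2+m/\log Q)\}\big).$$
The upper bound is deterministic. The lower bound is unconditional and holds for randomized algorithms. We also give an anytime search, complete and non-redundant, whose first $k$ formulas have ratio $O(\min\{\sqrt k,\log 2km\})$ for every $k$ at once, after at most $2k^2m$ evaluations. For explicit object-feature tables and large fixed $k$, the order $\sqrt k$ remains optimal in polynomial time unless P = NP.

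**Keywords:** Concept-based search, anytime algorithm, formal concept analysis, submodular function, $k$-center, pattern mining.

## 1. Introduction

Ferré and King [10] argued that a learning algorithm should search among concepts, i.e. classes of formulas that the data cannot tell apart. Their dichotomic search reaches every concept, never generates a formula twice, and leaves room for heuristics. They also expected it to give representative partial results, because its large leaps should spread the first formulas over the search space. This last property was argued informally. Yet it is the one that matters when there are exponentially many concepts.

We make the question precise. How well can $k$ formulas found with limited effort represent all concepts, compared with the best $k$ formulas? We answer it up to a constant factor for conjunctions of $m$ listed features, when distances derive from a monotone submodular measure that the algorithm can evaluate. The main example is the number of objects on which two formulas disagree. Section 2 defines this setting.

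With a budget of $Q\ge(2k^2m)^2$ evaluations, the best ratio is $\Theta(\min\{\sqrt k,\log(2+m/\log Q)\})$. So for a fixed number of representatives, the loss is bounded whatever the size of the logic. On the other hand, a loss bounded independently of $k$ requires exponentially many evaluations.

Section 3 discusses earlier work and proves that every concept is close to a short formula. Section 4 presents the search algorithm and its guarantees. One of them is one-sided: every formula can be approximated by a more specific one, so that a consistent rule stays consistent.

Section 5 proves the matching lower bound. It also shows that, unless P = NP, explicit tables admit neither a ratio $o(\sqrt k)$ nor a ratio $(\log N)^{1-\varepsilon}$ in polynomial time, where $N$ is the size of the table and $\varepsilon>0$ is fixed. Sections 6 and 7 give the limits of these results and conclude.

## 2. Measured Search Spaces

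### 2.1. Logics and Measures

**Definition 2.1. (conjunctive logic and measure)**
Let $M$ be a set of $m\ge1$ *features*. A *formula* is a subset of $M$, read as a conjunction, so that larger sets are more specific. A *measure* is a real function $f$ on formulas such that $f(\emptyset)=0$, $f(x)\le f(y)$ when $x\subseteq y$, and $f(x\cup y)+f(x\cap y)\le f(x)+f(y)$. We set
$$f(x\mid y)=f(x\cup y)-f(y),\qquad dist(x,y)=f(x\mid y)+f(y\mid x).$$
A *concept* is a class of formulas at distance 0 from each other.

We write $a$ for the formula $\{a\}$. The function $dist$ is the submodular information metric studied by Iyer et al. [14]. Its properties below are standard, and we use them freely.

**Lemma 2.1.** For all formulas $x,y,z$:

1. $f(x\mid y)$ is non-negative, non-decreasing in $x$ and non-increasing in $y$;
2. $f(x\cup y\mid z)=f(y\mid z)+f(x\mid y\cup z)$;
3. $f(x\mid z)\le f(x\mid y)+f(y\mid z)$, so $dist$ satisfies the triangle inequality;
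4. $dist(x\cup z,y\cup z)\le dist(x,y)$;
5. $f(x\mid y)-f(y\mid x)=f(x)-f(y)$.

**Proof:**
Item 1 restates monotonicity and submodularity, and items 2 and 5 are identities. For item 3, bound $f(x\mid z)$ by $f(x\cup y\mid z)$, then use items 2 and 1. Item 4 follows from $f(x\cup z\mid y\cup z)=f(x\mid y\cup z)\le f(x\mid y)$. □

### 2.2. Examples

**Coverage.** A *context* is a table saying which of $n$ objects have which features. The extent $ext(x)$ is the set of objects that have all features in $x$. With $f(x)=n-|ext(x)|$, the distance is $|ext(x)\,\triangle\,ext(y)|$, and the concepts are those of Formal Concept Analysis [11]. Features can be items, terms of a taxonomy, interval bounds, or sequence motifs from a given list.

**Entropy.** Features are the columns of a relation, and $f(x)$ is their joint entropy on a uniformly random row. Concepts are the partitions of the rows induced by sets of columns. The equality $f(a\mid x)=0$ expresses a functional dependency.

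**Rank.** Features are homogeneous linear equations, and $f(x)$ is the rank of the system $x$. Concepts are solution spaces.

### 2.3. The Search Task

**Definition 2.2. (radius and ratio)**
For a non-empty set $F$ of formulas, let $dist(x,F)=\min_{y\in F}dist(x,y)$. The *radius* of $F$ is $rad(F)=\max_{x\subseteq M}dist(x,F)$. For $k\ge1$, let $r_k$ be the least radius of a set of at most $k$ formulas. An algorithm has *ratio* $\alpha\ge1$ if, on every instance, its output satisfies $rad(F)\le\alpha r_k$. A randomized algorithm must achieve this with probability at least $1/2$.

Outputs have at most $k$ formulas unless stated otherwise. The pigeonhole principle gives:
$$\text{among any } k+1 \text{ formulas, two are at distance at most } 2r_k. \tag{1}$$

**Assumption 2.1. (access to the logic)**
The algorithm knows $M$ and can evaluate $f$ on any formula. Arithmetic on the values has unit cost. The algorithm is not given $r_k$.

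The *breadth* $d$ is the largest size of a formula $x$ such that $f(a\mid x\setminus a)>0$ for all $a\in x$. We take $d=1$ if $f=0$. So $d\le m$. Throughout the paper,
$$t=\lceil 8\ln(k+1)\rceil .$$

## 3. Approximate Search among Concepts

### 3.1. Discussion on Earlier Approaches

For an explicit list of points, the farthest-first traversal of Gonzalez [13] has ratio 2. Here it would need the list of all concepts. Kumabe [15] treats $k$-center on implicit set families, with algorithms that are fixed-parameter in $k$ together with the radius or the size of the sets. Our algorithms are polynomial in $k$ and do not restrict the radius.

In pattern mining, Xin et al. [19] select representatives under a relative distance, and their method with a compression guarantee starts from the mined patterns. Van Leeuwen and Knobbe [16] diversify a beam search by heuristics. Belfodil et al. [1] give an anytime search for interval patterns, with bounds on its error and its progress. We know of no published search over general conjunctions that runs in time polynomial in $k$ and has a guarantee relative to $r_k$.

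Our selection rule is that of Gonzalez, applied to a growing set of candidates, much as in novelty search [17]. Our closure with a tolerance comes from the work on free sets [3], and is related to strong closedness [2]. The difficulty lies in the analysis. The algorithm only sees candidates derived from the formulas it holds, while many individually negligible features may together lead to a distant concept.

### 3.2. Short Formulas

We first bound the effect of such features. We combine the classical Gilbert–Varshamov packing argument with a reverse greedy deletion, whose harmonic cost resembles that in [6].

**Lemma 3.1. (redundant feature)**
Let $x$ have $s\ge8\ln(k+1)$ features. Suppose that all subsets of $x$ lie within distance $R$ of some set of at most $k$ formulas. Then some $a\in x$ satisfies $f(a\mid x\setminus a)\le8R/s$.

**Proof:**
Let $g=\min_{a\in x}f(a\mid x\setminus a)$, and let $u,v\subseteq x$. Adding the features of $u\setminus v$ to $v$ one at a time raises $f$ by at least $g$ each time. By symmetry, $dist(u,v)\ge g\,|u\triangle v|$.

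By Hoeffding's inequality, at most $2^se^{-s/8}$ subsets of $x$ differ from a given one in at most $s/4$ features. So a maximal family of subsets that pairwise differ in more than $s/4$ features has at least $e^{s/8}\ge k+1$ members. Two of them are within distance $2R$, hence $gs/4\le2R$. □

**Theorem 3.1. (short formulas)**
For every integer $\tau\ge t$, every formula $x$ has a subset $y$ with $|y|<\tau$ and
$$dist(x,y)=f(x\mid y)\le 8r_k\sum_{s=\tau}^{d}\frac1s\le 8r_k\ln d .$$

**Proof:**
While the current formula has $s\ge\tau$ features, delete the one that decreases $f$ the least. The decrease is 0 if $s>d$. Otherwise it is at most $8r_k/s$, by Lemma 3.1 with $R=r_k$. The decreases add up to $f(x\mid y)$. The last inequality holds because $\tau\ge2$. □

So a logic that has a good summary of size $k$ is also summarized by its formulas of length $O(\log k)$. There are still too many of these to enumerate in polynomial time.

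## 4. An Anytime Search with Guaranteed Radius

### 4.1. Places and Gap

As in [10], the search keeps a set of formulas and a set of places where it can continue. Our places are of two kinds.

**Definition 4.1. (steps, leaps and gap)**
Let $y$ be a formula, and order the features $a_1,\dots,a_m$ by non-decreasing $f(a_i\mid y)$, with ties broken in a fixed way. The *steps* from $y$ are the formulas $y\cup a_i$. The *leaps* from $y$ are the formulas $y\cup\{a_1,\dots,a_i\}$, for $0\le i\le m$.

The *places* of a set $F$ are the steps and leaps from its members. The *gap* of $F$, written $gap(F)$, is the largest value of $dist(p,F)$ over its places $p$.

**Lemma 4.1.** If $\emptyset\in F$, then $dist(x,F)\le|x|\cdot gap(F)$ for every formula $x$.

**Proof:**
We use induction on $|x|$, the case $x=\emptyset$ being trivial. Let $y\in F$ be nearest to $x$, and let $a$ be a feature. Then $dist(x\cup a,y\cup a)\le dist(x,y)$, and the step $y\cup a$ is within $gap(F)$ of $F$. □

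### 4.2. Algorithm and Complexity

```
01. F ← {∅};
02. while gap(F) > 0 do
03.     choose any place p of F with dist(p,F) ≥ gap(F)/2;
04.     F ← F ∪ {p};
05. done.
```

Any heuristic may make the choice at line 03. Let $F_k$ be the set of the first $k$ formulas, or the final set if the search stops earlier.

Each formula contributes at most $2m$ places other than itself. For each place we store its distance to $F$, and update it when $F$ grows. This only needs the values $f(p\cup y)$ for places $p$ and formulas $y\in F$, since $\emptyset\in F$. So $F_1,\dots,F_k$ and their gaps are computed with at most $2k^2m$ evaluations. In a context, the time is $O(k^2mn+km\log m)$.

**Theorem 4.1.** The search terminates with exactly one formula for each concept. Moreover, for every $k$,
$$\min_{j\le k}gap(F_j)\le4r_k .$$

**Proof:**
A new formula is at positive distance from all earlier ones, so no concept is repeated and the search terminates. At the end the gap is 0, and Lemma 4.1 shows that every concept is represented.

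Let $\rho$ be the minimum in the statement. If $\rho>0$, the search generates at least $k+1$ formulas, and the first $k+1$ are at pairwise distance at least $\rho/2$. By (1), $\rho/2\le2r_k$. □

The gap need not decrease when a formula is added, because new places appear. In Sections 4.3 and 4.4 we fix $k$, and let $G$ be a set of least gap among $F_1,\dots,F_k$. We write $\rho=gap(G)$, so that
$$\rho\le4r_k,\qquad (t-1)\rho\le32r_k\ln(k+1). \tag{2}$$

### 4.3. From the Gap to the Radius

**Definition 4.2. (closure)**
The *closure* of $x\in G$ is $\hat x=\{a\in M\mid f(a\mid x)\le9\rho\}$.

The closure contains $x$, and it is one of the leaps from $x$. The next lemma is the central step. Unlike Lemma 4.1, it does not depend on the length of the formula to be approximated.

**Lemma 4.2. (capture)**
For every formula $u$, there is $x\in G$ such that $u\subseteq\hat x$ and $f(x\mid u)\le(t-1)\rho$.

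**Proof:**
Let $y$ maximize $f$ among the subsets of $u$ of size $\min(|u|,t-1)$. Firstly, we show that
$$f(a\mid y)\le8\rho\quad\text{for all } a\in u. \tag{3}$$
This is trivial if $a\in y$. Otherwise $z=y\cup a$ has $t$ features. By the choice of $y$, every $b\in z$ satisfies
$$f(b\mid z\setminus b)=f(z)-f(z\setminus b)\ge f(z)-f(y)=f(a\mid y).$$
All subsets of $z$ are within $t\rho$ of $G$, by Lemma 4.1. Lemma 3.1 with $R=t\rho$ now gives (3).

Secondly, define the potential
$$P(x)=f(y\mid x)+f(x\mid u).$$
We have $P(y)=0$. Item 3 of Lemma 2.1 gives $P(x')\le P(x)+dist(x,x')$ for all $x,x'$. Let $x$ minimize $P$ over $G$. Then
$$f(x\mid u)\le P(x)\le dist(y,G)\le(t-1)\rho .$$

Finally, let $a\in u$. We have $f(x\cup a\mid u)=f(x\mid u)$. Expanding $f(y\cup a\mid x)$ in two ways and using (3), we also have
$$f(y\mid x\cup a)=f(y\mid x)+f(a\mid x\cup y)-f(a\mid x)\le f(y\mid x)+8\rho-f(a\mid x).$$
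Some $x'\in G$ is within $\rho$ of the step $x\cup a$. Therefore
$$P(x)\le P(x')\le P(x\cup a)+\rho\le P(x)+9\rho-f(a\mid x).$$
So $a\in\hat x$. □

**Theorem 4.2. (anytime guarantee)**
For every $k$, and whatever the choices at line 03,
$$rad(F_k)\le\min\big\{32\ln(k+1)+8\ln d,\ \ 148\sqrt k\big\}\;r_k .$$

**Proof:**
Let $u$ be any formula. By Theorem 3.1, it is within $8r_k\ln d$ of a formula with fewer than $t$ features. Lemma 4.1 and (2) then give the first bound.

For the second bound, take $x$ from Lemma 4.2, and let $v=u\cup x$. Then $x\subseteq v\subseteq\hat x$ and $dist(u,v)\le(t-1)\rho$.

Along the leaps from $x$ up to $\hat x$, the measure rises by at most $9\rho$ at a time. Let $w$ be the first of these leaps with $f(w)\ge f(v)$. Then $x\subseteq w\subseteq\hat x$ and $0\le f(w)-f(v)\le9\rho$. With $\Delta=f(v\mid w)$, this means that
$$\Delta\le f(w\mid v)\le\Delta+9\rho .$$

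Let $h=\lfloor\sqrt k\rfloor$, and suppose that $\Delta>38hr_k$. We build a grid of more than $k$ separated formulas.

Starting from $x$, add the features of $v$ one at a time. The quantity $f(\,\cdot\mid w)$ rises from 0 to $\Delta$. Each increment is at most $9\rho\le36r_k$, because $x\subseteq w$ and $v\subseteq\hat x$. Make a cut as soon as the rise since the previous cut exceeds $2r_k$. Each segment uses at most $38r_k$ of the total rise, so at least $h$ cuts are made. We obtain
$$x=v_0\subseteq v_1\subseteq\dots\subseteq v_h\subseteq v,\qquad f(v_{i+1}\mid v_i\cup w)>2r_k .$$
Since $f(w\mid v)\ge\Delta$, the same construction with the roles exchanged gives
$$x=w_0\subseteq w_1\subseteq\dots\subseteq w_h\subseteq w,\qquad f(w_{j+1}\mid w_j\cup v)>2r_k .$$

Consider the formulas $v_i\cup w_j$ for $0\le i,j\le h$. If $i<i'$, then for all $j,j'$,
$$dist(v_{i'}\cup w_{j'},\,v_i\cup w_j)\ge f(v_{i+1}\mid v_i\cup w)>2r_k .$$
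The case $j<j'$ is symmetric. So we have $(h+1)^2\ge k+1$ formulas at pairwise distance greater than $2r_k$, which contradicts (1).

Hence $\Delta\le38\sqrt k\,r_k$. As $w$ is a place of $G$, it is within $\rho$ of $G$. Therefore
$$dist(u,G)\le(t-1)\rho+(2\Delta+9\rho)+\rho\le\big(32\ln(k+1)+76\sqrt k+40\big)r_k .$$
This is at most $148\sqrt k\,r_k$, because $\ln(k+1)\le\sqrt k$. □

The search knows neither $k$ nor $r_k$. So the guarantee holds at whatever time the user interrupts it.

### 4.4. Supervised Learning

A small change of extent can make a rule inconsistent, by letting in negative examples. This cannot happen if the approximation is more specific than the rule. Closures provide such approximations.

**Theorem 4.3. (one-sided guarantee)**
Let $R=(t-1)\rho+\max_{x\in G}f(\hat x\mid x)$. For every formula $u$, there is $x\in G$ with $u\subseteq\hat x$ and $f(\hat x)\le f(u)+R$. Moreover,
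$$r_k\le R\le\big(320\ln(k+1)+8\ln d\big)\,r_k .$$

**Proof:**
Take $x$ from Lemma 4.2. Then
$$f(\hat x)-f(u)=f(\hat x\mid u)\le f(\hat x\mid x)+f(x\mid u)\le R.$$
So the closures form a set of at most $k$ formulas with radius at most $R$, and $r_k\le R$.

Now let $x\in G$ be arbitrary. Theorem 3.1 gives $y\subseteq\hat x$ with $|y|<t$ and $f(\hat x\mid y)\le8r_k\ln d$. Also $f(y\mid x)\le\sum_{a\in y}f(a\mid x)\le9(t-1)\rho$. Hence $R\le10(t-1)\rho+8r_k\ln d$, and (2) concludes. □

The number $R$ is computed from values that the search already holds. It certifies the quality of the output, and it estimates $r_k$ within a logarithmic factor.

**Corollary 4.1.** In a context, split the objects in any way into positive and negative examples. For every formula $u$, some closure $\hat x$ with $x\in G$ covers no negative example outside $ext(u)$, and covers all but at most $R$ of the positive examples in $ext(u)$.

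**Proof:**
Theorem 4.3 gives $ext(\hat x)\subseteq ext(u)$ and $|ext(u)\setminus ext(\hat x)|\le R$. □

So one list of at most $k$ rules, built without labels, approximates the optimal concepts of [10] for all targets at once.

### 4.5. Larger Budgets

When more evaluations are available, a step can add several features.

**Theorem 4.4.** Let $Q\ge(2k^2m)^2$ and $\lambda=\ln(e+m/\ln Q)$. A deterministic algorithm has ratio $O(\lambda)$ with at most $Q$ evaluations, in time polynomial in $Q$.

**Proof:**
Let $q=\ln Q$, $z=q/(10\lambda)$, and $b=\min(m,\max(1,\lfloor z\rfloor))$. Call *block* a non-empty formula with at most $b$ features.

There are at most $\sqrt Q$ blocks. This is clear if $b=1$. If $z>m$, it follows from $q>10m$. In the remaining case $1\le b\le z\le m$, and the logarithm of their number is at most
$$b\ln\frac{em}{b}\le z\ln\frac{em}{z}\le\frac{q}{10\lambda}\big(\ln(10e)+\ln\lambda+\lambda\big)\le\frac q2 .$$

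Run the search up to $k$ formulas with the blocks as features, measuring a set of blocks by the value of $f$ on its union. This is again a measure. It has the same concepts and the same $r_k$, because single features are blocks. The number of evaluations is at most $2k^2\sqrt Q\le Q$.

Apply Theorem 3.1 to the original logic with $\tau=\lceil8q\rceil\ge t$. Since $\tau-1\ge q$, the harmonic sum is at most $\lambda$. So every formula is within $8\lambda r_k$ of a formula $y$ with at most $8q$ features.

Either $b=m$ or $b\ge z/2$, so $y$ is a union of at most $160\lambda+1$ blocks. By Lemma 4.1 and Theorem 4.1, $y$ is within $4(160\lambda+1)r_k$ of the output. □

## 5. Limits of Concept-Based Search

### 5.1. Arbitrary Measures

We hide a set of dependent features, following Goemans et al. [12] and Svitkina and Fleischer [18]. We then put the measure on a logarithmic scale, so that few formulas suffice to summarize the logic.

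**Theorem 5.1.** Let $K,Q\ge1$ be integers, and $\beta=\lceil\log_2Q\rceil+3$. Assume that $k\ge K^2$ and $m\ge6\cdot4^K\beta$. Then no randomized algorithm with at most $Q$ evaluations has a ratio below $(K-1)/6$, even if it may output $Q$ formulas.

**Proof:**
Let $h=(2^K-1)\beta$, and let $H$ be a uniformly random set of $h$ features. Define
$$\psi(s)=\min\{K,\log_2(1+s/\beta)\},\qquad g_H(x)=|x\setminus H|+\min(|x\cap H|,\beta),$$
$$f_H(x)=\psi(|x|)+\psi(g_H(x)),\qquad f_0(x)=2\psi(|x|).$$
Both $|x|$ and $g_H$ are measures. The function $\psi$ is concave and non-decreasing, with $\psi(0)=0$. So the two terms of $f_H$ are measures, and the distance of $f_H$ is the sum of their distances.

Firstly, we show that $r_k\le6$ for $f_H$. Divide $[0,K]$ into $K$ unit intervals, and classify formulas by the intervals that contain their two terms. There are at most $K^2$ classes. Since $\psi(2s)\le\psi(s)+1$, the value of a term on $x\cup y$ exceeds the larger of its values on $x$ and $y$ by at most 1. So each term contributes at most 3 to the distance between two formulas of the same class.

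Secondly, call $x$ *ordinary* if $\psi(g_H(x))=\psi(|x|)$. Fix $x$, and fix a subset $x'\subseteq x$ of size $\min(|x|,h)$. If $|x'\cap H|\le\beta$, then $|x'|\le g_H(x)\le|x|$, and $x$ is ordinary because $\psi(h)=K$. So the probability that $x$ is not ordinary is at most
$$\binom h\beta\Big(\frac hm\Big)^\beta\le\Big(\frac{eh^2}{\beta m}\Big)^\beta\le2^{-\beta}.$$

Fix the random choices of the algorithm, and run it on $f_0$. With probability at least $1-2Q2^{-\beta}\ge3/4$ over $H$, all its queries and outputs are ordinary. In that case it behaves in the same way on $f_H$.

The two terms of $f_H$ have values $K$ and 1 on $H$. By item 5 of Lemma 2.1, every ordinary $x$ satisfies
$$dist(x,H)\ge|\psi(|x|)-K|+|\psi(|x|)-1|\ge K-1 .$$
By averaging, there is an $H$ for which the output has radius at least $K-1$ with probability at least $3/4$. □

We can now state the main result.

**Theorem 5.2. (optimal ratio)**
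Let $k,m\ge1$ and $Q\ge(2k^2m)^2$ be integers. Under Assumption 2.1, the best ratio over all measures on $m$ features, for algorithms that make at most $Q$ evaluations and output at most $k$ formulas, is
$$\Theta\big(\min\{\sqrt k,\ \log(2+m/\log Q)\}\big).$$
The constants are absolute. The statement holds for both deterministic and randomized algorithms.

**Proof:**
For the upper bound, use Theorem 4.2 or Theorem 4.4, according to which term is smaller. For the lower bound, let
$$K=\min\Big\{\lfloor\sqrt k\rfloor,\ \Big\lfloor\tfrac12\log_2\frac m{6\beta}\Big\rfloor\Big\},$$
with $\beta$ as in Theorem 5.1. If $K\ge2$, that theorem gives the claim. Otherwise the expression in the statement is bounded by a constant, and every ratio is at least 1. □

In particular, when $k$ is polynomial in $m$, the search of Section 4.2 is optimal up to a constant factor among all algorithms that make polynomially many evaluations.

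### 5.2. Explicit Contexts

In a context the whole table is visible, so Theorem 5.1 does not apply. We use instead the following theorem of Dinur et al. [7], as stated in [8, Theorem 1.5].

*For every $\varepsilon>0$, every language in NP has a PCP verifier that, on inputs of length $L$, uses $O(\log L)$ random bits and reads $q=O(1/\varepsilon)$ proof positions. It has perfect completeness and soundness error $\eta=2^{-(\log L)^{1-\varepsilon}}$, and its alphabet $\Sigma$ has size polynomial in $1/\eta$.*

**Theorem 5.3.** Assume P ≠ NP. Consider deterministic polynomial-time algorithms that receive $k$ and a context with $n$ objects and $m$ features, and may output any number of formulas. For the coverage measure:

1. for every fixed $k\ge38^2$, none has ratio $(\sqrt k-14)/24$;
2. for every fixed $\varepsilon\in(0,1)$, none has ratio $(\log nm)^{1-\varepsilon}$ for all $k$.

**Proof:**
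The first part of the construction is the usual reduction to red-blue covering [4, 9]. The second puts it on a logarithmic scale by two-point sampling [5].

Let $K\ge1$ be an integer such that $g=2^K$ satisfies $g^{2q+1}<1/\eta$. Let $C$ be the set of random strings of the verifier, which we call *tests*. By padding, we may assume that $|C|\ge g$ and that each test reads $q$ distinct positions.

*Features.* A feature is a test together with an assignment of its positions that it accepts. A formula $x$ gives each position a list, made of the symbols that the features of $x$ assign to it. Let $V(x)\subseteq C$ be the set of tests that occur in $x$. Let $U(x)\subseteq C\times\{1,\dots,q\}\times\Sigma$ be the set of triples $(c,i,\sigma)$ such that $\sigma$ is in the list of the $i$th position of $c$. Both $U$ and $V$ preserve unions. Call $x$ *good* if
$$|U(x)|\le gq|C|\quad\text{and}\quad|V(x)|\ge2|C|/g .$$

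If the input is in the language, a valid proof gives a formula $x^*$ with $|U(x^*)|=q|C|$ and $V(x^*)=C$.

If it is not in the language, no formula is good. Indeed, suppose that $x$ is good. By Markov's inequality, at most $|C|/g$ tests have a mean list size above $g^2$. So at least $|C|/g$ tests of $V(x)$ have lists whose sizes have product at most $g^{2q}$. Drawing each proof symbol uniformly from its list, when the list is non-empty, gives an expected acceptance probability of at least $g^{-2q-1}>\eta$. This contradicts soundness.

*Scales.* Take a prime $p$ between $gq|C||\Sigma|$ and twice this number. Embed the set of triples and the set of tests separately in $\mathbb Z_p$.

For a number $\theta$ with $1\le\theta\le p/g$, a *scale* has $K$ levels of $p^2$ objects each. Its objects are the triples $(j,u,v)$ with $1\le j\le K$ and $u,v\in\mathbb Z_p$. A set $S\subseteq\mathbb Z_p$ *hits* $(j,u,v)$ if $u+iv\in S$ for some $0\le i<s_j$, where $s_j=\lceil p/(\theta2^j)\rceil$.

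For random $u,v$, these $s_j$ points are uniform and pairwise independent. The number of them that lie in $S$ has a mean $\mu_j$ between $|S|/(\theta2^j)$ and $2|S|/(\theta2^j)$, and a variance at most $\mu_j$. So $S$ hits at most a fraction $\mu_j$ of level $j$, and misses at most a fraction $1/\mu_j$.

Let the *index* $\ell$ of $S$ be the number of levels $j$ with $\theta2^j\le|S|$. Then $1/\mu_j\le2^{j-\ell}$ for $j\le\ell$, and $\mu_j\le2^{\ell+2-j}$ for $j>\ell$. Summing over the levels, the set of objects hit by $S$ differs from the union of the first $\ell$ levels in at most $6p^2$ objects.

*The context.* Take two disjoint scales: one for $U$ with $\theta=q|C|$, and one for $V$ with $\theta=|C|/g$. An object has the feature $a$ if it is not hit by $U(a)$, respectively $V(a)$. The objects outside $ext(x)$ are then those hit by $U(x)$ or $V(x)$. The context is built in polynomial time.

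Formulas with the same pair of indices are within $24p^2$ of each other. Hence $r_k\le24p^2$ for $k\ge(K+1)^2$.

The indices of $x^*$ are $(0,K)$. A formula at distance less than $(K-12)p^2$ from $x^*$ has a first index below $K$ and a second index above 0, so it is good. Thus, if an algorithm has a ratio below $(K-12)/24$, its output contains a good formula exactly when the input is in the language. This can be checked in polynomial time.

For item 1, take $K=\lfloor\sqrt k\rfloor-1$, which is admissible for large $L$. For item 2, use the verifier with parameter $\varepsilon/2$, and take $K=\lfloor(\log L)^{1-\varepsilon/2}/(2q+2)\rfloor$ and $k=(K+1)^2$. As $\log nm=O(\log L)$, the ratio in item 2 is below $(K-12)/24$ for large $L$. □

With Theorem 4.2, item 1 shows that $\Theta(\sqrt k)$ is the polynomial-time threshold for contexts when $k$ is fixed, unless P = NP.

### 5.3. The Dichotomic Operator

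The search of [10] has no list of features. It starts from the object descriptions, tests subsumption, and obtains new formulas from a dichotomic operator. This operator receives two formulas and a set $Z$, and returns common generalizations of the two that subsume no member of $Z$. We show that this interface alone cannot give our guarantees. Distances are again taken between extents.

**Theorem 5.4.** Let $n$ be even and $1\le s<n/2$. Consider any search that uses only this interface and makes at most $2^s$ calls to the operator. There is a logic over $n$ objects, with a complete operator and $r_3\le s+1$, on which the output has radius at least $n/2-s$ with probability at least $1/2$.

**Proof:**
Let $H$ be a random set of $n/2$ objects. The formulas are the non-empty sets of at most $s$ objects, the set $H$, and the set of all objects. They are ordered by inclusion, and an object $o$ is described by $\{o\}$. The operator returns the least common generalization of its two arguments unless $Z$ excludes it, so it is complete. A singleton, $H$ and the full set together have radius at most $s+1$.

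Fix the random choices of the search, and run it in the logic without $H$. Adding $H$ changes the result of a call only if the union of its two arguments has more than $s$ objects and lies in $H$. This has probability at most $2^{-s-1}$ for each call. So, with probability at least $1/2$, the formula $H$ is never generated. Every other formula is at distance at least $n/2-s$ from it. Averaging gives a fixed $H$ with this property. □

Taking $s=\lceil\log^2n\rceil$, polynomially many calls cannot ensure a ratio better than $\Omega(n/\log^2n)$, even for $k=3$. This is compatible with Section 4, because expressing this logic by conjunctions needs superpolynomially many features.

## 6. Discussion

Our results have three restrictions. Firstly, the features must be listed. So they apply to rules built from given sequence motifs, and not to the discovery of motifs of unbounded length. Secondly, errors are absolute, so a concept whose extent is much smaller than $r_k$ may be poorly represented. Thirdly, the constants are large and we report no experiments. On a given dataset, the computed bound $R$ of Theorem 4.3 may be more informative than the worst-case ratio.

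Two questions remain open. For explicit contexts and unrestricted $k$, there is a gap between the upper bound $O(\log m)$ and the hardness factor $(\log nm)^{1-\varepsilon}$. Also, Theorem 5.2 is tight in $k$, $m$ and $Q$, but we have not settled the dependence on the breadth. Theorem 3.1 gives ratio $O(1+\log d)$ if all formulas with fewer than $t$ features are used as blocks. We do not know whether this ratio can be reached with a number of evaluations polynomial in $k$ and $m$.

## 7. Conclusion

We have determined, up to a constant factor, how well $k$ formulas found with $Q\ge(2k^2m)^2$ evaluations can represent all concepts of a conjunctive logic with a submodular measure. A simple search by steps and leaps is complete, never repeats a concept, and leaves a choice to heuristics. When $k$ and the budget are polynomial in $m$, it attains the best possible order of ratio at every moment. In this setting, the representative partial results that Ferré and King aimed for can be guaranteed.

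## References

[1] Belfodil, A., Belfodil, A., Kaytoue, M.: Anytime Subgroup Discovery in Numerical Domains with Guarantees, *ECML PKDD*, 2018.

[2] Boley, M., Horváth, T., Wrobel, S.: Efficient Discovery of Interesting Patterns Based on Strong Closedness, *SIAM Int. Conf. Data Mining*, 2009.

[3] Boulicaut, J.-F., Bykowski, A., Rigotti, C.: Free-Sets: A Condensed Representation of Boolean Data for the Approximation of Frequency Queries, *Data Mining and Knowledge Discovery*, **7**(1), 2003.

[4] Carr, R. D., Doddi, S., Konjevod, G., Marathe, M.: On the Red-Blue Set Cover Problem, *Symp. Discrete Algorithms*, 2000.

[5] Chor, B., Goldreich, O.: On the Power of Two-Point Based Sampling, *Journal of Complexity*, **5**(1), 1989.

[6] Chrobak, M., Kenyon, C., Young, N.: The Reverse Greedy Algorithm for the Metric k-Median Problem, *Information Processing Letters*, **97**(2), 2006.

[7] Dinur, I., Fischer, E., Kindler, G., Raz, R., Safra, S.: PCP Characterizations of NP: Toward a Polynomially-Small Error-Probability, *Computational Complexity*, **20**(3), 2011.

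[8] Dinur, I., Harsha, P., Kindler, G.: Polynomially Low Error PCPs with polyloglog n Queries via Modular Composition, *Symp. Theory of Computing*, 2015, arXiv:1505.06362.

[9] Dinur, I., Safra, S.: On the Hardness of Approximating Label-Cover, *Information Processing Letters*, **89**(5), 2004.

[10] Ferré, S., King, R. D.: A Dichotomic Search Algorithm for Mining and Learning in Domain-Specific Logics, *Fundamenta Informaticae*, **66**(1–2), 2005.

[11] Ganter, B., Wille, R.: *Formal Concept Analysis: Mathematical Foundations*, Springer, 1999.

[12] Goemans, M. X., Harvey, N. J. A., Iwata, S., Mirrokni, V.: Approximating Submodular Functions Everywhere, *Symp. Discrete Algorithms*, 2009.

[13] Gonzalez, T. F.: Clustering to Minimize the Maximum Intercluster Distance, *Theoretical Computer Science*, **38**, 1985.

[14] Iyer, R., Khargonkar, N., Bilmes, J., Asnani, H.: Submodular Combinatorial Information Measures with Applications in Machine Learning, *Algorithmic Learning Theory*, 2021, arXiv:2006.15412.

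[15] Kumabe, S.: Max-Distance Sparsification for Diversification and Clustering, arXiv:2411.02845, 2024.

[16] van Leeuwen, M., Knobbe, A.: Diverse Subgroup Set Discovery, *Data Mining and Knowledge Discovery*, **25**, 2012.

[17] Lehman, J., Stanley, K. O.: Abandoning Objectives: Evolution through the Search for Novelty Alone, *Evolutionary Computation*, **19**(2), 2011.

[18] Svitkina, Z., Fleischer, L.: Submodular Approximation: Sampling-Based Algorithms and Lower Bounds, *SIAM Journal on Computing*, **40**(6), 2011, arXiv:0805.1071.

[19] Xin, D., Han, J., Yan, X., Cheng, H.: Mining Compressed Frequent-Pattern Sets, *Int. Conf. Very Large Data Bases*, 2005.
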